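# Sharp Mean-field Generalization Errors under Four Moments

Claude

*Autonomous unpublished manuscript*

**Abstract.** Aminian, Cohen and Szpruch showed that the weak and $L_2$ generalization errors of KL-regularized empirical risk minimization are $\mathcal O(1/n)$ when the data have 8 and 16 moments, respectively. We prove that 4 moments suffice for both, under weaker hypotheses on the loss and the prior, and that 4 cannot be lowered. We also identify the exact leading constants. For one-hidden layer ReLU networks on a $d$-dimensional cube, we reduce the factor $\beta^2$ in the weak error to $\beta^{2d/(d+3)}$. This exponent is optimal and yields the minimax rate for the population risk.

## 1 Introduction

A trained model is useful only if its loss on the training sample says something about its loss on new data. The difference between the two is the generalization error. Bounds that count parameters say little about it for wide neural networks (NNs). The mean-field description avoids the count. It represents a one-hidden layer NN by the distribution of its neurons, and noisy gradient descent then approximates the minimizer of the empirical risk plus a Kullback–Leibler (KL) penalty (Mei et al., 2018; Hu et al., 2021).

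Aminian, Cohen and Szpruch (2023), henceforth ACS, studied this minimizer for convex losses of quadratic growth in the data, with penalty weight $\sigma^2/(2\beta^2)$. Their main results, Theorems 4.2 and 4.3, bound the mean and the mean square of the generalization error by $\mathcal O(1/n)$, given 8 and 16 moments of the data. We determine how many moments are needed, what the leading constants are, and how they depend on $\beta$.

Our results are the following.

- Four moments give both $\mathcal O(1/n)$ bounds, non-asymptotically and without a second derivative of the loss (Theorem 4.4). For a ReLU network with quadratic loss, each bound can fail as soon as the fourth moment is infinite (Proposition 5.2).
- We compute the limits of both errors after multiplication by $n$ (Theorem 4.5). The formula shows that the constant in Theorem 4.2 of ACS cannot be independent of $\beta$. We prove a replacement, which improves the mean-square population risk from $n^{-2/3}$ with 16 moments to $n^{-1}$ with 8 (Theorem 4.7).
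- For ReLU networks with unbounded weights, inputs in $[0,1]^d$ and four moments of the response, the weak error is $\mathcal O(\beta^{2d/(d+3)}/n)$. The expected excess risk improves from $n^{-1/2}$ to $n^{-(d+3)/(2d+3)}$. Both rates are optimal (Theorem 5.3 and Proposition 5.4).

## 2 Preliminaries

**Notation:** For a signed measure $m$ we write $m(f)=\int f\,\mathrm dm$. The $L^q$ norm of a random variable is $\|\cdot\|_q$, and $\mathbb V$ is its variance. The positive constants $c,C$ may change from line to line. The Hellinger distance is given by $H^2(m,m')=\int(\sqrt{\mathrm dm}-\sqrt{\mathrm dm'})^2\le2$. It satisfies $H^2(m,m')\le \mathrm{KL}(m\|m')$ and, by Cauchy–Schwarz,
$$|m-m'|(|f|)\le H(m,m')\sqrt{2(m+m')(f^2)}.\tag{2.1}$$

Fix a prior $\gamma$ on $\Theta\subseteq\mathbb R^k$; in ACS, $\gamma\propto e^{-U/\sigma^2}$. Set
$$L(m)=1+\mathrm{KL}(m\|\gamma),\qquad \mathcal M=\{m\in\mathcal P(\Theta):L(m)<\infty\}.$$
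The Donsker–Varadhan inequality states that $m(f)\le \mathrm{KL}(m\|\gamma)+\log\gamma(e^f)$.

**Definition 2.1.** A function on $\mathcal M$ is *continuous* if it is $H$-continuous on each set $\{L\le r\}$. A *linear derivative* of $F:\mathcal M\to\mathbb R$ is a measurable function $F'(m,\theta)$, continuous in $m$, such that
$$F(m')-F(m)=\int_0^1\!\!\int_\Theta F'(m+t(m'-m),\theta)\,(m'-m)(\mathrm d\theta)\,\mathrm dt.$$
We impose no normalization on $F'$, and we often omit the argument $\theta$.

### 2.1 Problem formulation

Let $Z,Z',Z_1,Z_2,\dots$ be i.i.d. with law $\nu$ on $\mathcal Z$. Take $n\ge2$ and $\nu_n=\frac1n\sum_{i\le n}\delta_{Z_i}$.

**Loss and risks:** The loss is a measurable map $\ell:\mathcal M\times\mathcal Z\to[0,\infty)$. For a finite measure $\mu$ on $\mathcal Z$, the risk is $\mathrm R(m,\mu)=\int\ell(m,z)\mu(\mathrm dz)$.

**Learning algorithm:** A training map $\mathfrak m$ sends finite measures on $\mathcal Z$ to $\mathcal M$. Let $\hat m=\mathfrak m(\nu_n)$, and let $\hat m'$ be the output when $Z'$ replaces $Z_1$. Deleting observations gives
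$$m_i=\mathfrak m(\nu_n-\tfrac1n\delta_{Z_i}),\qquad m_{12}=\mathfrak m(\nu_n-\tfrac1n\delta_{Z_1}-\tfrac1n\delta_{Z_2}).$$

**Generalization error:** Put $G_n=\mathrm R(\hat m,\nu)-\mathrm R(\hat m,\nu_n)$. The weak generalization error (WGE) and the $L_2$ generalization error (LGE) are
$$\mathrm{gen}=\mathbb E[G_n],\qquad \mathrm{gen}_{L_2}=\mathbb E[G_n^2].$$

### 2.2 Related works

**Generalization in the mean-field regime:** Nitanda et al. (2021) obtain $\mathcal O(n^{-1/2})$ bounds from Rademacher complexity. ACS reach $\mathcal O(1/n)$ by differentiating the training map. Their extension to transfer learning still assumes 8 moments of the target task (Aminian et al., 2024b). For bounded neurons and Lipschitz losses, Aminian et al. (2024a) prove a WGE bound linear in the inverse temperature using convexity alone. Shang et al. (2026) obtain nearly parametric prediction rates in Gaussian index models with a compact parameter space.

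**Stability:** Strongly convex penalties are known to give stability (Bousquet and Elisseeff, 2002). Sharp moment bounds for uniformly stable algorithms are due to Feldman and Vondrák (2018), Bousquet et al. (2020), and Nguyen-Cung and Nguyen (2026). Uniform stability fails in our setting, because the Lipschitz constant of the loss grows with both the observation and the trained measure. Appendix A credits further work.

## 3 Generalization errors

We first record two reductions that hold for any training map. Their proofs are in Appendix B.

### 3.1 WGE via resampling

The first is a symmetric form of Lemma 3.1 of ACS, which follows Bousquet and Elisseeff (2002).

**Lemma 3.1.** *If the four terms below are integrable, then $\mathrm{gen}=\frac12\mathbb E[J_n]$, where*
$$J_n=\ell(\hat m,Z')-\ell(\hat m',Z')+\ell(\hat m',Z_1)-\ell(\hat m,Z_1).$$

### 3.2 LGE via deletion

The second adapts the second-moment arguments of Feldman and Vondrák (2018) and Bousquet et al. (2020).

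**Lemma 3.2.** *Let $\ell_0\in L^2(\nu)$ and $T_i=\ell(m_i,Z_i)-\ell(\hat m,Z_i)$. If all the losses involved are square integrable, then*
$$\begin{aligned}\|G_n-(\nu-\nu_n)(\ell_0)\|_2\le{}&\|\ell(\hat m,Z')-\ell(m_1,Z')\|_2+\|\ell(m_1,Z')-\ell(m_{12},Z')\|_2\\&+n^{-1/2}\|\ell(m_1,Z_1)-\ell_0(Z_1)\|_2+\Big\|\frac1n\sum_iT_i\Big\|_2.\end{aligned}$$

## 4 KL-regularized risk minimization

We now train by minimizing
$$\mathcal V_\lambda(m,\mu)=\mathrm R(m,\mu)+\lambda\,\mathrm{KL}(m\|\gamma),\qquad \lambda=\frac{\sigma^2}{2\beta^2}.$$
We call $\lambda$ the temperature. The proofs for this section are in Appendix C.

**Assumption 1.** The loss is convex in $m$ and has a linear derivative $\ell'(m,z,\theta)$. There are functions $V,W\ge0$, with $\gamma(e^V)\le e$ and $\mathbb E[W(Z)]<\infty$, such that
$$\ell(\gamma,z)\le W(z),\qquad |\ell'(m,z,\theta)|\le W(z)\sqrt{L(m)\big(L(m)+V(\theta)\big)}.$$
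We write $v=\mathbb E[W(Z)^2]\in[0,\infty]$.

**Lemma 4.1.** *If $\mathbb E\|Z\|^2<\infty$, then Assumption 4 of ACS implies Assumption 1 with $W(z)=C(1+\|z\|^2)$, where $C$ does not depend on $n$ or $\beta$.*

In the setting of ACS, the condition $v<\infty$ therefore means $\mathbb E\|Z\|^4<\infty$.

The next lemma is a version of Proposition 2.5 of Hu et al. (2021) under our hypotheses. We write $\mathrm R'(m,\mu)=\int\ell'(m,z)\mu(\mathrm dz)$.

**Lemma 4.2.** *Under Assumption 1, if $\mu(W)<\infty$, then $\mathcal V_\lambda(\cdot,\mu)$ has a unique minimizer $m_0=\mathfrak m_\lambda(\mu)$, the Gibbs measure. It satisfies $m_0\propto e^{-\mathrm R'(m_0,\mu)/\lambda}\gamma$. For all $m\in\mathcal M$,*
$$\begin{aligned}\mathcal V_\lambda(m,\mu)-\mathcal V_\lambda(m_0,\mu)&\ge(m-m_0)\big(\mathrm R'(m_0,\mu)\big)+\lambda\big(L(m)-L(m_0)\big)\\&\ge\lambda H^2(m,m_0).\end{aligned}\tag{4.1}$$

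From now on $\mathfrak m=\mathfrak m_\lambda$. We save moments by controlling the effect of a new observation through the Gibbs measure of the *remaining* data at *half* the temperature.

**Lemma 4.3.** *Under Assumption 1, let $\mu(W)<\infty$ and put*
$$\Lambda=L(\mathfrak m_{\lambda/2}(\mu)),\qquad w=\frac{W(z)}{n\lambda},\qquad \eta(z)=\Lambda\min(1,\Lambda w)+\Lambda w.$$
*Then, for all $z,z'$,*
$$\big|\ell(\mathfrak m_\lambda(\mu+\tfrac1n\delta_z),z')-\ell(\mathfrak m_\lambda(\mu),z')\big|\le44\,W(z')\eta(z)\le\frac{88\,\Lambda^2W(z)W(z')}{n\lambda}.$$

The bound is linear in $W(z)$ even for an arbitrarily large outlier, and $\Lambda$ involves neither $z$ nor $z'$.

**Theorem 4.4 (WGE and LGE under four moments).** *Suppose Assumption 1 holds and $v<\infty$. Let $B=1+2\sqrt v/\lambda$. For all $n\ge2$ and $\lambda>0$, with an absolute constant $C$,*
$$0\le\mathrm{gen}\le176\,\frac{B^2v}{n\lambda},\qquad \mathrm{gen}_{L_2}\le C\Big[\frac{B^2v}{n}+\Big(\frac{B^2v}{n\lambda}\Big)^2\Big].$$

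To identify the constant in the WGE, we need a dominated second derivative. Put $g=\sqrt{1+V}$.

**Assumption 2.** The map $m\mapsto\ell'(m,z,\theta)$ has a linear derivative $\ell''$. For each $r$ there is a constant $C_r$ such that $|\ell''(m,z,\theta,\theta')|\le C_rW(z)g(\theta)g(\theta')$ whenever $L(m)\le r$.

Let $m_*=\mathfrak m_\lambda(\nu)$, and let $L_0^2$ be the space of mean-zero functions in $L^2(m_*)$. Let $\psi_z$ be the projection of $\ell'(m_*,z)$ onto $L_0^2$. Let $\mathcal C$ be the integral operator with kernel $\mathbb E[\ell''(m_*,Z,\theta,\theta')]$, restricted to $L_0^2$ and followed by the same projection. The proof below shows that $\mathcal C$ is bounded, self-adjoint and nonnegative. Define
$$\mathcal N_\lambda=\mathbb E\big\langle\psi_Z-\mathbb E\psi_Z,\;(\lambda+\mathcal C)^{-1}(\psi_Z-\mathbb E\psi_Z)\big\rangle\in[0,\infty].$$
This quantity is finite if and only if $\mathbb E\|\psi_Z\|_{L_0^2}^2<\infty$.

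**Theorem 4.5 (Exact constants).** *Suppose Assumption 1 holds, fix $\lambda$, and let $n\to\infty$.*

*(a) If $v<\infty$, then $n\,\mathrm{gen}_{L_2}\to\mathbb V[\ell(m_*,Z)]$. If this variance is infinite, then $n\,\mathrm{gen}_{L_2}\to\infty$.*

*(b) Under Assumption 2, $\liminf n\,\mathrm{gen}\ge\mathcal N_\lambda$. If also $v<\infty$, then $n\,\mathrm{gen}\to\mathcal N_\lambda$.*

The factor $B$ in Theorem 4.4 grows as $\lambda\to0$, whereas the constant printed in Theorem 4.2 of ACS does not. Some growth is unavoidable.

**Proposition 4.6.** *There is a model with $\mathcal Z=\{-1,1\}$ and $\sigma=1$ that satisfies Assumption 4 of ACS and has $\sup_{n,\lambda}n\lambda\,\mathrm{gen}=\infty$.*

The discrepancy comes from Lemma D.1 of ACS, where the risk term in the moment bound needs a factor $1/\lambda$. Their rate in $n$ at fixed $\beta$ is unaffected.

At low temperature, $B$ can be replaced by a quantity that measures approximation. Put $\mathrm R_*=\inf_{m\in\mathcal M}\mathrm R(m,\nu)$ and
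$$\kappa_\lambda=\inf_{m\in\mathcal M}\Big\{L(m)+\frac{\mathrm R(m,\nu)-\mathrm R_*}{\lambda}\Big\}.$$
If some $\bar m\in\mathcal M$ attains $\mathrm R_*$, then $\kappa_\lambda\le L(\bar m)$ for every $\lambda$.

**Theorem 4.7 (Low temperature).** *Under Assumption 1, there is an absolute constant $C$ such that*
$$\begin{aligned}\mathrm{gen}&\le C\frac{\kappa_\lambda^2v}{n\lambda}&&\text{if }\ n\lambda^2\ge C\kappa_\lambda\|W(Z)\|_2^2,\\ \mathrm{gen}_{L_2}&\le C\Big[\frac{\kappa_\lambda^2v}{n}+\Big(\frac{\kappa_\lambda^2v}{n\lambda}\Big)^2\Big]&&\text{if }\ n\lambda^2\ge C\kappa_\lambda\|W(Z)\|_4^2.\end{aligned}$$

For bounded $\kappa_\lambda$, the second bound has order $1/n+\beta^4/n^2$. The term $\beta^2/n$ of ACS is absent.

**Expected population risk:** Taking expectations in $\mathcal V_\lambda(\hat m,\nu_n)\le\mathcal V_\lambda(m,\nu_n)$ and optimizing over $m$ gives
$$\mathbb E[\mathrm R(\hat m,\nu)]-\mathrm R_*+\lambda\,\mathbb E[L(\hat m)]\le\lambda\kappa_\lambda+\mathrm{gen}.\tag{4.2}$$
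Suppose $\bar m$ exists, and take $\lambda$ to be a large multiple of $n^{-1/2}$. Then the expected excess risk is $\mathcal O(n^{-1/2})$ under four moments.

**$L_2$ population risk:** Optimality of $\hat m$ also gives
$$0\le\mathrm R(\hat m,\nu)-\mathrm R_*\le G_n+\mathrm R(\bar m,\nu_n)-\mathrm R(\bar m,\nu)+\lambda L(\bar m).$$
With such a $\lambda$ and eight moments, Theorem 4.7 shows that the mean square is $\mathcal O(n^{-1})$. ACS obtain $n^{-2/3}$, assuming sixteen moments and a comparator of zero risk.

## 5 Application: one-hidden layer NNs

Let $z=(x,y)$ with $y\in\mathbb R$. The network output is $f_m(x)=m(\phi(\cdot,x))$, and the loss is $\ell(m,z)=\ell_o(f_m(x),y)$. The symbol $\partial$ denotes differentiation in the first argument of $\ell_o$.

**Assumption 3.** The function $\ell_o\ge0$ is convex and twice continuously differentiable in $\hat y$, with
$$\ell_o(0,y)\le C(1+y^2),\qquad|\partial\ell_o(\hat y,y)|\le C(1+|\hat y|+|y|),\qquad\partial^2\ell_o\le C.$$
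Moreover $|\phi(\theta,x)|\le(1+\|x\|)\bar\phi(\theta)$, where $\gamma(e^{c\bar\phi^2})<\infty$ for some $c>0$.

For activations of linear growth, it is enough that $U(\theta)\ge c\|\theta\|^4$ at infinity. ACS require $U(\theta)/\|\theta\|^8\to\infty$. For bounded activations, a Gaussian prior is allowed, which corresponds to ordinary weight decay.

**Proposition 5.1 (WGE and LGE of the NN).** *If $\mathbb E\|Z\|^2<\infty$, then Assumption 3 implies Assumptions 1 and 2 with $W(z)=C(1+\|z\|^2)$. Hence, if $\mathbb E\|Z\|^4<\infty$, both errors are $\mathcal O(1/n)$ and have the limits in Theorem 4.5.*

**Proposition 5.2 (Four moments are necessary).** *Take $\theta=(a,b)\in\mathbb R^2$, $\phi(\theta,x)=a(bx)_+$, $U(\theta)=\|\theta\|^{10}$ and the quadratic loss. Let $X\ge0$ have any law with $\mathbb E[X^2]<\infty$, and let $Y=\varepsilon X$ for an independent uniform sign $\varepsilon$. For every $\lambda>0$,*
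$$\mathrm{gen}=\mathcal O(1/n)\iff\mathbb E\|Z\|^4<\infty\iff\mathrm{gen}_{L_2}=\mathcal O(1/n).$$

The operator $\mathcal C$ can make $\mathcal N_\lambda$ much smaller than $1/\lambda$. For ReLU networks we obtain this gain at finite $n$.

**Assumption 4.** The neurons are $\phi(\theta,x)=a(\mathbf w\cdot x+b)_+$ with $\theta=(a,\mathbf w,b)\in\mathbb R^{d+2}$, and $\gamma(e^{c\|\theta\|^8})<\infty$. The loss is as in Assumption 3, with $\partial^2\ell_o\ge c$. The input has a density on $[0,1]^d$ that is bounded above and away from zero, and $\mathbb E[Y^4\mid X]\le C$.

**Theorem 5.3 (WGE of ReLU networks).** *Under Assumption 4 there is a constant $C$, independent of $n$ and $\lambda$, such that*
$$\mathrm{gen}\le C\kappa_\lambda\frac{\lambda^{-d/(d+3)}}{n}\qquad\text{whenever }\ Cn^{-\frac{d+3}{2d+3}}\le\lambda\le1.$$
*If $\bar m\in\mathcal M$ attains $\mathrm R_*$ and $\lambda$ is the lower endpoint of this range, then*
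$$\mathbb E[\mathrm R(\hat m,\nu)]-\mathrm R_*=\mathcal O\big(L(\bar m)\,n^{-\frac{d+3}{2d+3}}\big).$$

**Proposition 5.4 (Optimality).** *In Assumption 4, take the quadratic loss and a prior whose density is positive, continuous and even in $a$.*

*(a) If $Y$ is a uniform sign independent of $X$, then $\kappa_\lambda=1$ and $\lim_nn\,\mathrm{gen}\ge c\lambda^{-d/(d+3)}$ for all $\lambda\le1$.*

*(b) Suppose $Y$ equals $f_{\bar m}(X)$ plus independent standard Gaussian noise. Every estimator has expected excess risk at least $cn^{-(d+3)/(2d+3)}$ for some $\bar m$ with $L(\bar m)\le2$.*

These results are proved in Appendix D.

## 6 Conclusions and future works

For the class of losses studied by ACS, the fourth moment is the threshold for both $\mathcal O(1/n)$ rates. The leading constants are a trace and a variance, both computed at the population Gibbs measure. For ReLU networks, the curvature of the loss gives a smaller power of the inverse temperature, and that power is optimal.

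Two questions remain open. We do not know whether the LGE bound of Theorem 4.7 needs eight moments. We also do not know whether Theorem 5.3 extends to unbounded inputs.

## Appendix A: Other related works

**Entropy penalties and trace formulas:** Koltchinskii (2009) and Koltchinskii and Minsker (2010) compare empirical and population entropy-penalized minimizers over uniformly bounded dictionaries. The quantity $\mathcal N_\lambda$ is a measure-valued analogue of the trace in the information criterion of Takeuchi (1976). Lemma C.1 below uses PAC-Bayesian truncation in the manner of Catoni and Giulini (2017).

**ReLU networks:** The rate $n^{-(d+3)/(2d+3)}$ is known, up to logarithms, for networks with norm constraints or norm penalties (Parhi and Nowak, 2023; Yang and Zhou, 2024; Li et al., 2026). Theorem 5.3 concerns the Gibbs measure instead, and bounds its generalization error with heavy-tailed responses. Its proof combines stability in a data-dependent norm, as in Koren and Levy (2015), with the piecewise affine structure of a neuron, as exploited by Siegel and Xu (2024). The ridge representation used for Proposition 5.4 is classical; see Bach (2017) and Ongie et al. (2020).

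## Appendix B: Proofs from Section 3

*Proof of Lemma 3.1.* By exchangeability, the two added terms of $J_n$ each have mean $\mathbb E[\mathrm R(\hat m,\nu)]$. The two subtracted terms each have mean $\mathbb E[\mathrm R(\hat m,\nu_n)]$. ∎

*Proof of Lemma 3.2.* Write $G_n-(\nu-\nu_n)(\ell_0)=\frac1n\sum_i(A_i+F_i+T_i)$, where
$$A_i=\mathrm R(\hat m,\nu)-\mathrm R(m_i,\nu),\qquad F_i=(\nu-\delta_{Z_i})\big(\ell(m_i,\cdot)-\ell_0\big).$$
Jensen's inequality bounds $\|A_i\|_2$ by the first term in the lemma. Conditional centering gives $\|F_i\|_2\le\|\ell(m_1,Z_1)-\ell_0(Z_1)\|_2$.

For $i=1,2$, define $\tilde F_i$ like $F_i$, with $m_{12}$ in place of $m_i$. Both $F_i$ and $\tilde F_i$ have mean zero in $Z_i$ given the other observations. Also, $\tilde F_1$ does not involve $Z_2$, and $\tilde F_2$ does not involve $Z_1$. Hence
$$\mathbb E[F_1F_2]=\mathbb E[(F_1-\tilde F_1)(F_2-\tilde F_2)]\le\|\ell(m_1,Z')-\ell(m_{12},Z')\|_2^2.$$
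Expanding $\|\frac1n\sum_iF_i\|_2^2$ and applying the triangle inequality completes the proof. ∎

## Appendix C: Proofs from Section 4

The Donsker–Varadhan inequality gives $m(V)\le L(m)$. By (2.1) and convexity of $L$, Assumption 1 therefore implies
$$|\ell(m,z)-\ell(m',z)|\le\sqrt8\,rW(z)H(m,m')\qquad\text{if }L(m),L(m')\le r.\tag{C.1}$$
Taking $m'=\gamma$ gives the first bound below. Comparing a minimizer with $\gamma$ gives the second:
$$\ell(m,z)\le5L(m)W(z),\qquad L(\mathfrak m_\lambda(\mu))\le1+\mu(W)/\lambda.\tag{C.2}$$

*Proof of Lemma 4.1.* Assumption 4 of ACS includes convexity, a bound $\ell(\gamma,z)\le C(1+\|z\|^2)$, and $U/\|\theta\|^p\to\infty$ for some $p\ge2$. It also gives $|\ell'(m,z,\theta)|\le g_1(m,\theta)(1+\|z\|^2)$, where
$$m'\big(g_1(m,\cdot)^2\big)^{1/2}\le C_\theta\big(1+m'(\|\cdot\|^p)+m(\|\cdot\|^p)\big)\qquad\text{for all }m,m'\in\mathcal P_p(\Theta).$$
Take $V=c\|\theta\|^p$ with $c$ small. Then $A:=1+2m(\|\cdot\|^p)\le CL(m)$. Apply the last display to $m'=(1-t)m+t\delta_\theta$ with $t=A/(A+\|\theta\|^p)$. This gives $\sqrt t\,g_1(m,\theta)\le2C_\theta A$, so
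$$g_1(m,\theta)\le2C_\theta\sqrt{A(A+\|\theta\|^p)}\le C\sqrt{L(m)(L(m)+V(\theta))}.$$

Finally, $\gamma(e^{t\|\theta\|^2})<\infty$ for every $t$, so $\|\theta\|^2$ is uniformly integrable on $\{L\le r\}$. On this set, $H$-convergence implies weak and 2-Wasserstein convergence. The continuity required in Definition 2.1 follows. ∎

*Proof of Lemma 4.2.* For $\tilde m=(m+m')/2$,
$$\tfrac12\big(L(m)+L(m')\big)-L(\tilde m)=\tfrac12\big(\mathrm{KL}(m\|\tilde m)+\mathrm{KL}(m'\|\tilde m)\big)\ge\tfrac14H^2(m,m').$$
Every minimizing sequence is therefore $H$-Cauchy, and $L$ is bounded along it. By (C.1) and lower semicontinuity of $L$, its limit is the unique minimizer $m_0$. The sequence can be chosen from a fixed countable set that is dense for the metric $H(m,m')+|L(m)-L(m')|$. Thus $m_0$ is measurable in the data.

By dominated convergence, the derivative of $t\mapsto\ell(m_0+t(m-m_0),z)$ at zero is $(m-m_0)(\ell'(m_0,z))$. Optimality of $m_0$ and convexity of $L$ then show that $m_0$ minimizes $m\mapsto m(\mathrm R'(m_0,\mu))+\lambda L(m)$. Since $|\mathrm R'(m_0,\mu)|\le Cg$ and $\gamma(e^{Cg})<\infty$ for every $C$, the Gibbs variational principle gives the formula for $m_0$.

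By that formula, the middle expression in (4.1) equals $\lambda\,\mathrm{KL}(m\|m_0)$. The first inequality in (4.1) is convexity of the risk. ∎

*Proof of Lemma 4.3.* Let $\tilde m=\mathfrak m_{\lambda/2}(\mu)$ and $m=\mathfrak m_\lambda(\mu+\mu')$, where $\mu'$ is a finite measure with $\mu'(W)<\infty$. Optimality and $\mathrm R(m,\mu')\ge0$ give
$$\begin{aligned}\mathrm R(m,\mu)+\lambda L(m)&\le\mathrm R(\tilde m,\mu)+\mathrm R(\tilde m,\mu')+\lambda\Lambda,\\ \mathrm R(\tilde m,\mu)+\tfrac\lambda2\Lambda&\le\mathrm R(m,\mu)+\tfrac\lambda2L(m).\end{aligned}$$
Adding these and using (C.2), we get
$$L(\mathfrak m_\lambda(\mu+\mu'))\le\Lambda\big(1+10\mu'(W)/\lambda\big).\tag{C.3}$$

Now let $m^-=\mathfrak m_\lambda(\mu)$ and $m^+=\mathfrak m_\lambda(\mu+\delta_z/n)$, and suppose $L(m^\pm)\le r$. Add (4.1) for these two minimizers and apply (C.1):
$$2n\lambda H^2(m^+,m^-)\le\ell(m^-,z)-\ell(m^+,z)\le\sqrt8\,rW(z)H(m^+,m^-).$$
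It follows that
$$H(m^+,m^-)\le\sqrt2\min(1,rw),\qquad|\ell(m^+,z')-\ell(m^-,z')|\le4W(z')\,r\min(1,rw).\tag{C.4}$$

By (C.3) we may take $r=\Lambda(1+10w)$. If $\Lambda w\le1$, then $w\le1$ and $rw\le11\Lambda w$. So $\min(1,rw)\le11\min(1,\Lambda w)$ in all cases, and
$$r\min(1,rw)\le\Lambda\min(1,rw)+10\Lambda w\le11\eta(z)\le22\Lambda^2w.\qquad∎$$

*Proof of Theorem 4.4.* Write $W_i=W(Z_i)$, $w_i=W_i/(n\lambda)$ and $\epsilon^2=v/(n\lambda)^2$. For $j=1,2$, set
$$\Lambda_j=L\Big(\mathfrak m_{\lambda/2}\Big(\frac1n\sum_{j<i\le n}\delta_{Z_i}\Big)\Big),\qquad\mathcal E=\max_{j=1,2}\mathbb E\big[\min(\Lambda_j^2,\Lambda_j^4\epsilon^2)+\Lambda_j^2\epsilon^2\big].$$
By (C.2), $\Lambda_j\le1+2\nu_n(W)/\lambda$. In particular $\|\Lambda_j\|_2\le B$.

*The WGE.* Adding the optimality inequalities for $\hat m$ and $\hat m'$ shows that $J_n\ge0$. Compare both measures with $m_1$ using Lemma 4.3, and then use independence:
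$$0\le J_n\le\frac{88\Lambda_1^2(W_1+W(Z'))^2}{n\lambda},\qquad 0\le\mathrm{gen}\le\frac{176\,v\,\mathbb E[\Lambda_1^2]}{n\lambda}.\tag{C.5}$$

*The LGE.* In the same way, $0\le T_1\le\ell(m_1,Z_1)\le5\Lambda_1W_1$. Together with (C.2), this gives the integrability needed in Lemma 3.2.

Let $\eta_j$ be the function $\eta$ formed with $\Lambda_j$. For $i\le j$, the variables $Z_i$ and $\Lambda_j$ are independent, so $\mathbb E[\eta_j(Z_i)^2]\le2\mathcal E$. By Lemma 4.3, the first two terms in Lemma 3.2 are at most $C\sqrt{v\mathcal E}$.

For the last term, split $\sum_iT_i$ into the sum over $w_i\le1$ and the sum over $w_i>1$. We bound their $L^2$ norms separately, so only two kinds of cross term occur.

- If $w_1,w_2\le1$, then (C.3) bounds $L$ by $21\Lambda_2$ at $\hat m$, $m_1$ and $m_2$. By (C.4), $T_i\le CW_i\eta_2(Z_i)$ for $i=1,2$.
- If $w_1,w_2>1$, then $T_1\le5W_1L(m_1)\le55W_1\Lambda_2w_2\le55W_1\eta_2(Z_2)$, and symmetrically for $T_2$.

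In both cases $T_1T_2\le CW_1\eta_2(Z_1)W_2\eta_2(Z_2)$. Given $\Lambda_2$, the two factors are independent. By Cauchy–Schwarz, the mean of this bound is at most $Cv\mathcal E$. Therefore
$$\|G_n-(\nu-\nu_n)(\ell_0)\|_2\le C\sqrt{v\mathcal E}+\frac{2\|T_1\|_2+\|\ell(m_1,Z_1)-\ell_0(Z_1)\|_2}{\sqrt n}.\tag{C.6}$$
With $\ell_0=0$, this gives
$$\mathrm{gen}_{L_2}\le Cv\big(\mathcal E+\mathbb E[\Lambda_1^2]/n\big).\tag{C.7}$$

Finally, put $\zeta_n=2|\nu_n(W)-\nu(W)|/\lambda$. Then $\Lambda_j\le B+\zeta_n$ and $\mathbb E[\zeta_n^2]\le B^2/n$. Hence
$$\mathcal E\le17B^4\epsilon^2+4\,\mathbb E[\zeta_n^2\mathbf 1_{\{\zeta_n>B\}}]\le17B^4\epsilon^2+4B^2/n.\tag{C.8}$$
Substituting in (C.7) proves the theorem. ∎

*Proof of Theorem 4.5.* Put $\mu_n=\frac1n\sum_{i=2}^n\delta_{Z_i}$ and $m^n=\mathfrak m_\lambda(\mu_n)$. In Steps 1 and 3, constants may depend on $\lambda$ and on the sample path, but not on $n$.

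*Step 1: consistency.* Almost surely, $\mu_n(W)$ is bounded. By (C.2) and the Gibbs formula, $m^n$ and $m_*$ then have bounded $L$ and have densities at most $Ce^{Cg}$ with respect to $\gamma$. Apply (4.1) at both minimizers, and use convexity of $\mathrm R(\cdot,\mu_n)$ at $m_*$:
$$\lambda H^2(m^n,m_*)\le\mathcal V_\lambda(m_*,\mu_n)-\mathcal V_\lambda(m^n,\mu_n)\le(m_*-m^n)\big(\mathrm R'(m_*,\mu_n)-\mathrm R'(m_*,\nu)\big).$$
The last integrand is bounded by $Cg$. By the strong law and Fubini's theorem, it almost surely tends to zero $\gamma$-a.e. Dominated convergence gives $H(m^n,m_*)\to0$. By (2.1), also $|m^n-m_*|(g^2)\to0$.

*Step 2: part (a).* Let $\ell_0=\ell(m_*,\cdot)$ and $S_n=(\nu-\nu_n)(\ell_0)$.

Suppose $v<\infty$. The sequence $n\zeta_n^2$ converges in law and its means equal the mean of the limit, so it is uniformly integrable. By (C.8), $n\mathcal E\to0$. Next, $T_1$ and $\ell(m^n,Z_1)-\ell_0(Z_1)$ tend to zero almost surely, and both are bounded by $5(\Lambda_1+L(m_*))W_1$. The square of this bound is uniformly integrable, because $\mu_n(W)$ converges in $L^2$ and is independent of $W_1$. Thus (C.6) gives $\|G_n-S_n\|_2=o(n^{-1/2})$, which proves the stated limit.

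Suppose instead that $\ell_0(Z)$ has infinite variance. Adding the optimality inequalities for $\hat m$ and $m_*$ gives $G_n\ge S_n$. Since $S_n$ is centered, $\mathrm{gen}_{L_2}\ge(\mathbb E|S_n|)^2/4$. Let the $\Delta_i$ be i.i.d. copies of $\ell_0(Z)-\ell_0(Z')$. By symmetry, for every $M$,
$$2\,\mathbb E|S_n|\ge\mathbb E\Big|\frac1n\sum_i\Delta_i\Big|\ge\mathbb E\Big|\frac1n\sum_i\Delta_i\mathbf 1_{\{|\Delta_i|\le M\}}\Big|.$$
Apply the central limit theorem and then let $M\to\infty$. This shows that $\sqrt n\,\mathbb E|S_n|\to\infty$.

*Step 3: the effect of one observation.* Suppose Assumption 2 holds, and let $k=\mathbb E[\ell''(m_*,Z,\cdot,\cdot)]$. Since $|k|\le Cg\otimes g$, the operator $\mathcal C$ is bounded. For bounded $h,h'\in L_0^2$, the function $(s,t)\mapsto\mathrm R((1+sh+th')m_*,\nu)$ is convex and $C^2$ near zero. Its Hessian at zero is given by $\mathcal C$. Hence $\mathcal C$ is self-adjoint and nonnegative.

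Fix $z$, and allow constants to depend on it. Put $m^{n,z}=\mathfrak m_\lambda(\mu_n+\delta_z/n)$ and $u_n=n(m^{n,z}-m^n)$. By (C.4) and (2.1), $|u_n|(g)\le C$. The Gibbs formula gives $m^{n,z}\propto e^{-s_n/(n\lambda)}m^n$, where
$$s_n=\ell'(m^{n,z},z)+\int k_n(\cdot,\theta')u_n(\mathrm d\theta'),\qquad k_n=\int_0^1\!\!\int\ell''(m^n+tu_n/n,z',\cdot,\cdot)\,\mu_n(\mathrm dz')\,\mathrm dt.\tag{C.9}$$
Here $|k_n|\le Cg\otimes g$, so $|s_n|\le Cg$. The first-order Taylor expansion of $e^{-s_n/(n\lambda)}$ therefore has remainder at most $Cn^{-2}e^{Cg}$. Together with Step 1, this yields
$$|u_n-h_nm_*|(g)\to0,\qquad h_n:=-\lambda^{-1}\big(s_n-m_*(s_n)\big).\tag{C.10}$$

We claim that, almost surely, $k_n\to k$ at $\gamma\otimes\gamma$-almost every point. Fix $\theta,\theta'$. For integers $r\ge L(m_*)$ and $j\ge1$, let
$$\omega_{r,j}(z')=\sup\big\{|\ell''(m,z',\theta,\theta')-\ell''(m_*,z',\theta,\theta')|:L(m)\le r,\ H(m,m_*)\le1/j\big\}.$$
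This is measurable by separability. Continuity and domination give $\nu(\omega_{r,j})\to0$ as $j\to\infty$. The claim follows from Fubini's theorem and the strong law, applied to each $\omega_{r,j}$ and to $\ell''(m_*,\cdot,\theta,\theta')$. The exceptional event does not depend on $z$.

Insert (C.10) into (C.9) and project onto $L_0^2$. All terms are bounded by $Cg$, so dominated convergence gives $-\lambda h_n=\psi_z+\mathcal Ch_n+o(1)$ in $L_0^2$. Therefore $h_n\to-(\lambda+\mathcal C)^{-1}\psi_z$. By Definition 2.1 and (C.10), for every $z'$,
$$n\big(\ell(m^{n,z},z')-\ell(m^n,z')\big)\to-\langle\psi_{z'},(\lambda+\mathcal C)^{-1}\psi_z\rangle.$$

*Step 4: part (b).* By Step 3, almost surely,
$$nJ_n\to\big\langle\psi_{Z_1}-\psi_{Z'},(\lambda+\mathcal C)^{-1}(\psi_{Z_1}-\psi_{Z'})\big\rangle.$$
The limit has mean $2\mathcal N_\lambda$. Since $J_n\ge0$, Lemma 3.1 and Fatou's lemma give the lower bound. If $v<\infty$, then (C.5) makes $nJ_n$ uniformly integrable, as in Step 2, and the means converge. ∎

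*Proof of Proposition 4.6.* Take $\Theta=\mathbb R$, $U(\theta)=\theta^4$, and let $Z$ be a uniform sign. Let $\Phi\ge0$ be smooth and convex, with $\Phi'$ and $\Phi''$ bounded and $\Phi(t)=1+t$ near zero. Set
$$\ell(m,z)=e^{-m(|\theta|)}+\Phi\big(z\,m(\theta)\big).$$
Assumption 4 of ACS holds with $p=2$ and $g_1(m,\theta)=C(1+|\theta|+m(|\cdot|))$. Our Assumption 2 holds as well.

By uniqueness, $m_*$ is even. With $M=m_*(|\theta|)$, its density is proportional to $\exp(e^{-M}|\theta|/\lambda-\theta^4)$. It follows that $M\to\infty$ as $\lambda\to0$. Indeed, along a subsequence with $M$ bounded, the coefficient $e^{-M}/\lambda$ would diverge, and this would force $M\to\infty$.

We have $\psi_z-\mathbb E\psi_Z=z\theta$. The kernel of $\mathcal C$ is $e^{-M}|\theta||\theta'|$, which annihilates odd functions. By Theorem 4.5, $\lim_nn\lambda\,\mathrm{gen}=m_*(\theta^2)\ge M^2$. ∎

Theorem 4.7 rests on the following bound for the entropy of the trained measure.

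**Lemma C.1.** *Under Assumption 1, let $q\in\{2,4\}$, $n'\le n$, and $m=\mathfrak m_\lambda(\frac1n\sum_{i\le n'}\delta_{Z_i})$. Put $m_0=\mathfrak m_{\lambda/2}(\nu)$ and $\rho=L(m_0)$. There is an absolute constant $C$ such that $n\lambda^2\ge C\rho\|W(Z)\|_q^2$ implies $\|L(m)\|_q\le C\rho$.*

*Proof.* Put $s=n\mathbb E[w_1^2]=v/(n\lambda^2)$ and
$$\xi_i(\theta)=\frac{m_0(\ell'(m_0,Z_i))-\ell'(m_0,Z_i,\theta)}{n\lambda}.$$
Assumption 1 gives $\xi_i^2\le9w_i^2\rho(\rho+V)$. Expectations involving $\xi_1$ are taken at fixed $\theta$. By (4.1) at $m_0$, we have $m(\mathbb E\xi_1)\le L(m)/(2n)$.

Fix $k\ge\rho$, and set $\tau=1/(12\sqrt{\rho k})$ and $I_i=\mathbf 1_{\{w_i\le\tau\}}$. Compare the objective at $m$ and at $m_0$. Using convexity when $I_i=1$, and (C.2) with $\ell\ge0$ when $I_i=0$, we get
$$L(m)-\rho\le\sum_iI_i\,m(\xi_i)+5\rho\sum_i(1-I_i)w_i.\tag{C.11}$$

For real $x$, $e^{x-x^2/2}\le1+x+x^2/2$. With $x_i=8I_i\xi_i$, the random variable
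$$\gamma\Big(\exp\Big\{\sum_i(x_i-x_i^2/2)-n'\,\mathbb E[x_1+x_1^2/2]\Big\}\Big)$$
therefore has mean at most one. By the Markov and Donsker–Varadhan inequalities, with probability at least $1-e^{-k}$,
$$\sum_iI_im(\xi_i)\le n'm(\mathbb E[I_1\xi_1])+4\sum_iI_im(\xi_i^2)+4n\,m(\mathbb E\xi_1^2)+\frac{L(m)+k}{8}.$$

On the event $k\le L(m)\le2k$, we have $9\rho\,m(\rho+V)\le1/(4\tau^2)$. Hence
$$4m(\xi_i^2)\le\frac{w_i^2}{\tau^2},\qquad4n\,m(\mathbb E\xi_1^2)\le\frac s{\tau^2},\qquad n'm(\mathbb E[I_1\xi_1])\le\frac{L(m)}2+\frac s{2\tau^2}.$$
The last bound uses $\mathbb E[(1-I_1)w_1]\le\mathbb E[w_1^2]/\tau$. Substituting in (C.11) gives
$$\frac{L(m)}4\le\rho+\frac{2s}{\tau^2}+\sum_iU_i+5\rho S,$$
where
$$U_i=\frac{I_iw_i^2}{\tau^2}+5\rho w_i\mathbf 1_{\{\tau<w_i\le1/(5\rho)\}}\in[0,1],\qquad S=\sum_iw_i\mathbf 1_{\{w_i>1/(5\rho)\}}.$$

Since $5\rho\le1/\tau$, we have $\sum_i\mathbb EU_i\le2s/\tau^2$. The bound $e^x\le1+2x$ on $[0,1]$ then gives $\sum_iU_i\le4s/\tau^2+k/16$ with probability at least $1-e^{-k/16}$. The hypothesis makes $6s/\tau^2=864\rho sk$ at most $k/16$. Consequently,
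$$\mathbb P\big(k\le L(m)\le2k,\ L(m)>8\rho+40\rho S\big)\le2e^{-k/16}.$$
Summing over $k=2^j\rho$, $j\ge0$, yields $\|L(m)\|_q\le8\rho+40\rho\|S\|_q+C$. Expanding the second or fourth central moment of $S$ gives $\|S\|_q\le5\rho s+C\sqrt n\|w_1\|_q\le C$. ∎

*Proof of Theorem 4.7.* Optimality gives $L(\mathfrak m_{\lambda/4}(\nu))\le4\kappa_\lambda$. Lemma C.1 at temperature $\lambda/2$ therefore yields $\|\Lambda_j\|_q\le C\kappa_\lambda$, with $q=2$ under the first hypothesis and $q=4$ under the second. Apply (C.5) for the WGE. For the LGE, apply (C.7) with $\mathcal E\le2\epsilon^2\max_j\mathbb E[\Lambda_j^4]$. ∎

## Appendix D: Proofs from Section 5

*Proof of Proposition 5.1.* Take $V=c\bar\phi^2$ with $c$ small. Then $|f_m(x)|\le C(1+\|x\|)\sqrt{L(m)}$, and $f_m(x)$ is continuous in $m$ by (2.1). The derivatives are
$$\ell'=\partial\ell_o(f_m(x),y)\,\phi(\theta,x),\qquad\ell''=\partial^2\ell_o(f_m(x),y)\,\phi(\theta,x)\phi(\theta',x).$$
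Thus $|\ell'|\le C(1+\|z\|^2)\sqrt{L(m)V(\theta)}$ and $|\ell''|\le C(1+\|z\|^2)g(\theta)g(\theta')$. Also $\ell(\gamma,z)\le C(1+\|z\|^2)$. ∎

*Proof of Proposition 5.2.* Here $\mathrm R(m,\nu)=\mathbb E[X^2]\,(1+m(ab_+)^2)$. The prior minimizes both the risk and the penalty, so $m_*=\gamma$. Hence $\ell(m_*,Z)=X^2$ and $\psi_Z=-2\varepsilon X^2ab_+$. If $\mathbb E[X^4]=\infty$, Theorem 4.5 gives $n\,\mathrm{gen}\to\infty$ and $n\,\mathrm{gen}_{L_2}\to\infty$. Otherwise Theorem 4.4 applies. ∎

*Proof of Theorem 5.3.* Until the last step we assume only that $n^{-(d+3)/(2d+3)}\le\lambda\le1$. Set
$$h=\frac1{\lceil\lambda^{-1/(d+3)}\rceil},\qquad\alpha=\frac{h^3}{n\lambda}\asymp\frac1{nh^d}\asymp\frac{\lambda^{-d/(d+3)}}n.$$
Then $nh^{d+1}\ge c\sqrt n$. Write $\Delta=f_{\hat m}-f_{\hat m'}$, $H=H(\hat m,\hat m')$, $Z'=(X',Y')$, and
$$M=1+Y_1^2+Y'^2+(\hat m+\hat m')(\|\theta\|^4).$$
The Jensen and Donsker–Varadhan inequalities give $\mathbb E[M^2]\le C\,\mathbb E[L(\hat m)]$.

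*Step 1: local interpolation.* Partition $[0,1]^d$ into cubic cells of side $h$. Let $\chi(\theta,x)=1$ if $\phi(\theta,\cdot)$ is not affine on the cell of $x$, and let $\chi(\theta,x)=0$ otherwise. A hyperplane meets at most $Ch^{1-d}$ cells, so $\mathbb E[\chi(\theta,X)]\le Ch$. Define
$$A(m,x)=\int\|\theta\|^4\chi(\theta,x)\,m(\mathrm d\theta).$$

In the unit cube, fix $d+1$ small disjoint cubes around the vertices of a nondegenerate simplex. Choose them so that, for any selection of one point from each, all points of $[0,1]^d$ have barycentric coordinates bounded by $C$. Place a scaled copy of this configuration in every cell.

Let $\Omega$ be the event that every small cube contains at least $cnh^d$ of the points $X_2,\dots,X_n$, and every cell contains at most $Cnh^d$ of them. Chernoff's bound gives $\mathbb P(\Omega^c)\le Cne^{-c\sqrt n}$. We have $J_n\le CM$, and (C.2) gives $\mathbb E[M\mid X_2,\dots,X_n]\le C/\lambda\le Cn$. Hence
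$$\mathbb E[J_n\mathbf 1_{\Omega^c}]\le C\alpha.\tag{D.1}$$

On $\Omega$, write $x$ as an affine combination of the $d+1$ sample means in the small cubes of its cell. This produces weights $(c_j)_{j\ge2}$, supported on that cell, that reproduce affine functions at $x$. They satisfy $\sum_j|c_j|\le C$ and $\sum_jc_j^2\le C/(nh^d)$. Therefore
$$\Big|\phi(\theta,x)-\sum_jc_j\phi(\theta,X_j)\Big|\le Ch\|\theta\|^2\chi(\theta,x).$$
Integrate against $\hat m-\hat m'$ and use (2.1):
$$\Delta(x)^2\le C\alpha\sum_{j\ge2}\Delta(X_j)^2+Ch^2H^2\big(A(\hat m,x)+A(\hat m',x)\big).\tag{D.2}$$

*Step 2: stability on $\Omega$.* Put $D=\sum_{j\ge2}\Delta(X_j)^2+n\lambda H^2$. Add the second inequality of (4.1) at $\hat m$ and at $\hat m'$, and use $\partial^2\ell_o\ge c$ for the shared observations:
$$cD\le-\partial\ell_o(f_{\hat m}(X_1),Y_1)\Delta(X_1)+\partial\ell_o(f_{\hat m'}(X'),Y')\Delta(X').$$
Since $\partial\ell_o$ is increasing, neither term decreases if its derivative is evaluated at the other network. Thus $cD\le P$, where
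$$P=S(Z_1)|\Delta(X_1)|+S(Z')|\Delta(X')|,\qquad S(z)=\min_{m\in\{\hat m,\hat m'\}}|\partial\ell_o(f_m(x),y)|.$$
Define
$$\Gamma=\sum_{z\in\{Z_1,Z'\}}S(z)^2\Big(1+\frac{A(\hat m,x)+A(\hat m',x)}h\Big)\le\frac{CM^2}h.$$
By (D.2), $P\le C\sqrt{\alpha D\Gamma}$. Combined with $cD\le P$, this gives $P+D\le C\alpha\Gamma$.

In particular $H\le ChM/(n\lambda)$. Since $H^2\le\sqrt2H$ and $\alpha\le C$, a second use of (D.2) gives $\Delta(x)^2\le CD+C\alpha M^2$. The bound $\partial^2\ell_o\le C$ now yields
$$J_n\le P+C\big(\Delta(X_1)^2+\Delta(X')^2\big)\le C\alpha(\Gamma+M^2)\qquad\text{on }\Omega.\tag{D.3}$$

*Step 3: averaging.* We show that $\mathbb E[\Gamma\mathbf 1_\Omega]\le C\,\mathbb E[M^2]$. By symmetry it suffices to treat $z=Z_1$. For either choice of $m\in\{\hat m,\hat m'\}$,
$$S(Z_1)^2\le C\big(1+Y_1^2+m(\|\theta\|^4)\big)\le CM.$$

For the term containing $A(\hat m',X_1)$, choose $m=\hat m'$, which is independent of $Z_1$. Since $\mathbb E[(1+Y_1^2)\chi(\theta,X_1)]\le Ch$, we get $\mathbb E[S(Z_1)^2A(\hat m',X_1)]\le Ch\,\mathbb E[M^2]$.

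For the term containing $A(\hat m,X_1)$, choose $m=\hat m$. Put
$$\zeta_0=\sup_\theta\frac1{nh}\sum_{i\le n}\chi(\theta,X_i),\qquad\zeta=\sup_\theta\frac1{nh}\sum_{i\le n}(1+Y_i^2)\chi(\theta,X_i).$$
The event $\Omega$ is contained in $\{\zeta_0\le C\}$, which is symmetric in $Z_1,\dots,Z_n$. Exchangeability therefore gives
$$\mathbb E[\mathbf 1_\Omega S(Z_1)^2A(\hat m,X_1)]\le Ch\,\mathbb E[M\zeta+M^2].$$
For a cell $Q$, let $N_Q=\sum_i(1+Y_i^2)\mathbf 1_Q(X_i)$. Then $\mathbb EN_Q\le Cnh^d$ and $\sum_Q\mathbb V[N_Q]\le Cn$. Cauchy–Schwarz over the at most $Ch^{1-d}$ cells with $\chi=1$ gives
$$\mathbb E[\zeta^2]\le C+\frac{Ch^{1-d}}{n^2h^2}\sum_Q\mathbb V[N_Q]\le C+\frac{C}{nh^{d+1}}\le C.$$
As $M\ge1$, the claim follows.

*Step 4: conclusion.* Combine Lemma 3.1, (D.1), (D.3), Step 3 and (4.2):
$$\mathrm{gen}\le C_1\alpha\,\mathbb E[L(\hat m)]\le C_1\alpha\big(\kappa_\lambda+\mathrm{gen}/\lambda\big).$$
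If $\lambda\ge Cn^{-(d+3)/(2d+3)}$ with $C$ large, then $C_1\alpha/\lambda\le1/2$. Since $\mathrm{gen}$ is finite, $\mathrm{gen}\le2C_1\alpha\kappa_\lambda\le\lambda\kappa_\lambda$. The risk bound follows from (4.2). ∎

*Proof of Proposition 5.4.* We first represent smooth functions by neurons. For real $f\in C_c^\infty((0,1)^d)$, Fourier inversion in polar coordinates gives
$$f(x)=\int_{\mathbb S^{d-1}}F_\omega(\omega\cdot x)\,\mathrm d\omega,\qquad F_\omega(t)=\frac1{2(2\pi)^d}\int_{\mathbb R}\hat f(r\omega)|r|^{d-1}e^{irt}\,\mathrm dr.$$
By Plancherel's theorem, $\int\|F_\omega\|_{W^{2,2}(\mathbb R)}^2\,\mathrm d\omega\le C\|f\|_{W^{(d+3)/2,2}}^2$. Let $\varrho\in C_c^\infty(\mathbb R)$ equal one on $[-\sqrt d,\sqrt d]$. On the cube,
$$f(x)=\iint(\varrho F_\omega)''(t)\,(\omega\cdot x-t)_+\,\mathrm dt\,\mathrm d\omega.$$

Use the coordinates $\theta=(a,r\omega,-rt)$, and let $\tilde\gamma$ be the density of $\gamma$ in these coordinates. It is bounded below on the compact set where $|a|,r\in[1,2]$ and $t\in\operatorname{supp}\varrho$. Put $u_f=(\varrho F_\omega)''(t)/(2ar\tilde\gamma)$ on this set, and $u_f=0$ elsewhere. Then $u_f$ is linear in $f$ and odd in $a$. It satisfies
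$$\gamma\big(u_f\,\phi(\cdot,x)\big)=f(x)\ \text{ on }[0,1]^d,\qquad\|u_f\|_{L^2(\gamma)}\le C\|f\|_{W^{(d+3)/2,2}}.$$

Fix a nonzero smooth bump supported in $(0,1)^d$. Let $E_h$ be the span of its rescaled copies on the $h^{-d}$ cells of side $h$. The supports are disjoint, so $\|f\|_{W^{s,2}}\le Ch^{-s}\|f\|_{L^2}$ on $E_h$ for integer $s$. Interpolation extends this to $s=(d+3)/2$. Thus
$$\|u_f\|_{L^2(\gamma)}^2\le Ch^{-(d+3)}\,\mathbb E[f(X)^2]\qquad\text{for }f\in E_h.\tag{D.4}$$

(a) Since $f_\gamma=0$, we have $m_*=\gamma$ and $\kappa_\lambda=1$. Let $\mathcal T=\mathbb E[\phi(\cdot,X)\otimes\phi(\cdot,X)]$ on $L_0^2$, with eigenvalues $t_j$. Then $\psi_z=-2y\phi(\cdot,x)$ and $\mathcal C=2\mathcal T$, so
$$\mathcal N_\lambda=\sum_j\frac{4t_j}{\lambda+2t_j}.$$
We have $\langle u_f,\mathcal Tu_f\rangle=\mathbb E[f(X)^2]$. By (D.4) and the min–max principle, at least $h^{-d}$ eigenvalues exceed $ch^{d+3}$. Take $h\asymp\lambda^{1/(d+3)}$ and apply Theorem 4.5.

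(b) Take $h\asymp n^{-1/(2d+3)}$, and consider the functions $f\in E_h$ whose coefficients are all $\pm ch^{(d+3)/2}$. For small $c$, (D.4) gives $\|u_f\|_{L^2(\gamma)}\le1/2$. Since $u_f$ is odd in $a$,
$$\bar m=\big(1-\gamma(|u_f|)+2(u_f)_+\big)\gamma$$
is a probability measure with $f_{\bar m}=f$. Also $\mathrm{KL}(\bar m\|\gamma)\le\mathbb V_\gamma[2(u_f)_+]\le1$.

Changing one sign changes $f$ by order $h^{2d+3}$ in squared $L^2$ norm. It changes the law of the sample by a KL divergence of at most $Cnh^{2d+3}\le C$. Assouad's lemma (Tsybakov, 2009, Theorem 2.12) states that, when neighbouring laws on a hypercube have bounded KL divergence, every estimator misidentifies a fixed fraction of the signs, in expectation, at some vertex. The excess risk is the squared $L^2$ error under the law of $X$. At that vertex its mean is therefore at least $ch^{-d}h^{2d+3}\asymp n^{-(d+3)/(2d+3)}$. ∎
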